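# Linear-time velocity planning for monotone constraints of fixed width under a local progress condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-time velocity planning is known to be solvable in linear time for certain monotone constraints between consecutive path samples. We extend this result to constraints among samples up to $w$ positions apart, for every fixed $w$, under a *local progress* condition. The condition holds for the known nearest-neighbour classes. It also holds for arbitrary monotone two-variable constraints without decreasing cycles, which need not be concave or continuous. A deterministic algorithm decides feasibility and finds the exact optimum by solving $2^{O(w^2)}n$ subproblems of at most $2w$ variables, where $n$ is the number of samples. It chooses their order adaptively, and any order fixed in advance needs $\Omega(n(\log n)^{\lfloor (w-1)/2\rfloor})$ subproblems.

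*Keywords:* Optimization; Motion planning; Minimum-time problems; Monotone constraints

## 1. Introduction

Once the path of a vehicle has been chosen, one must decide how fast to travel along it. Sampling the path at $n$ points turns this task into an optimization problem in which the speed at each sample is bounded by nondecreasing functions of the speeds at other samples.

Consolini, Locatelli, Minari and Piazzi [1] treat constraints between consecutive samples. Their Theorems 2 and 3 state that a forward pass, a backward pass and a join decide feasibility and give the component-wise maximum of the feasible set in optimal time $O(n)$. This is correct for their vehicle model. For general monotone functions an additional hypothesis is needed (see Example 2). Consolini et al. [2] obtain linear complexity for concave increasing constraints that are positive at zero, using a two-variable subproblem as the basic step. Pham and Pham [3] give a related method based on reachability. All these methods use the fact that only neighbouring samples interact.

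More general interactions are studied by Cabassi et al. [4] and by Consolini, Laurini and Locatelli [5]. Their bound-tightening procedures in general return approximate solutions, without a linear worst-case bound. If each function is at least as large as its arguments (*superiority*), Knuth's extension of Dijkstra's algorithm [6] handles $O(n)$ constraints of bounded arity in time $O(n\log n)$. For arbitrary monotone two-variable constraints without decreasing cycles, Bellman–Ford sweeps [7] take time $O(n^2)$. We know of no better published bound for this class at general fixed bandwidth.

Other methods use the algebraic form of the constraints. Difference constraints take linear time on graphs of bounded treewidth [8] and almost-linear time in general [9]. Affine constraints can be treated by elimination [10] or, to a prescribed accuracy and at small treewidth, by a nearly-linear interior point method [11]. These methods do not apply to functions that can only be evaluated.

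This paper proves the following results for every fixed width $w$.

- Under a local progress condition (Assumption 1), the conclusions of Theorems 2 and 3 of [1] hold: a feasibility test, an exact optimum equal to the component-wise maximum, and a linear number of constant-size steps (Theorems 1 and 2). The condition covers the vehicle model of [1], the class of [2], superior constraints, and two-variable constraints without decreasing cycles.
- For $w\ge3$, no order of these steps that is fixed in advance achieves linear complexity (Theorem 3).
- For concave two-variable constraints the condition can be dropped, provided a positive multiple of the speed limits is known to satisfy the constraints. The solution is then approximate and the time is nearly linear (Theorem 4).

The algorithm uses doubling, as in unbounded search [12]. Recursive scheduling of local updates also appears in the planar shortest path algorithm of [13], which relies on nonnegative weights. Our new ingredient is a rule that decides when a sweep may stop revisiting the samples behind it. Theorem 3 starts from Eppstein's reduction of non-adaptive relaxation to a subsequence problem [14], and its count over scales resembles the lower bound for universal trees [15]. The recursion in Theorem 4 follows nested dissection [16].

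*Paper organization:* Section 2 states the problem and Section 3 introduces local progress. Section 4 contains the algorithm and the main results. Examples and conclusions are in Sections 5 and 6. The longer proofs are collected in Section 7.

*Notation:* Vectors are compared component-wise, and $\wedge$ denotes the minimum. For integers $p<q$ we write $[p,q)=\{p,\dots,q-1\}$. The set of values $\mathcal V$ is either $[-\infty,+\infty]$ or $[0,+\infty]$. Constants in bounds on the growth in $n$ may depend on $w$.

## 2. Motivation and problem formulation

Let $v_i$ be the squared speed at the $i$th sample. The travel time is proportional to $\sum_i(\sqrt{v_i}+\sqrt{v_{i+1}})^{-1}$, which is nonincreasing in each variable. Speed limits, normal acceleration limits and boundary conditions give bounds $v^-\le v\le v^+$. Peak traction and braking limits link $v_i$ with $v_{i+1}$. If the effort that can be sustained over a longer stretch is below the peak effort, further constraints link more distant samples. This leads to the following problem.

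**Problem 1** (*Generalized problem of width $w$*). The indices $1,\dots,n$ are partitioned into nonempty *blocks* $B_1,\dots,B_{m+1}$ of at most $w$ elements. For $k=1,\dots,m$, *stage* $k$ is a finite list of constraints

$$v_j\le\gamma(v_{i_1},\dots,v_{i_\nu}),\qquad j,i_1,\dots,i_\nu\in B_k\cup B_{k+1},\tag{1}$$

each with its own nondecreasing function $\gamma:\mathcal V^\nu\to\mathcal V$. Given real vectors $v^-,v^+\in\mathcal V^n$ and a nonincreasing function $f$, minimize $f(v)$ subject to $v^-\le v\le v^+$ and to the constraints of all stages.

If the indices in each constraint differ by at most $w$, consecutive groups of $w$ indices can serve as blocks. Problem 5 of [1], in the explicit form used by its algorithm, has width one.

The indices in $B_k\cup B_{k+1}$ *belong* to stage $k$. A *window* is an interval $I=[p,q)$ of stages. Its *inner blocks* are the $B_x$ with $p<x<q$. Block $B_x$ is shared by stages $x-1$ and $x$.

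The least element of $\mathcal V^n$ satisfies (1). By monotonicity, so does the supremum of any family of vectors satisfying (1). We can therefore define

$$M_I(u)=\text{the greatest }v\le u\text{ that satisfies the constraints of the stages in }I.$$

We write $M_k$ if $I=\{k\}$, and $M$ if $I$ contains all stages. An evaluation of $M_k$ is an *elementary step*. It reads and changes at most $2w$ variables. For $w=1$ it is the two-variable subproblem of [2].

## 3. Local progress

**Assumption 1** (*Local progress*). For every window $I$ and every $u\le v^+$ with $u\ne M_I(u)$, there are a stage $k\in I$ and an index $j$ such that

$$M_k(u)_j=M_I(u)_j<u_j .$$

In words, some elementary step brings one more variable to its final value. Hence $n$ sweeps over all stages compute $M(v^+)$, at quadratic cost. The assumption does not tell us which step is useful or which variables are already final.

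A *two-variable constraint* has the form $v_j\le\gamma(v_i)$ with $i\neq j$. We view it as an arc from $i$ to $j$. The *map* of a directed path or cycle is the composition of the functions along it.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

(A) *All constraints are two-variable constraints, and there are no decreasing cycles: the map $\Gamma$ of each simple cycle, started at any of its indices $j$, satisfies $\Gamma(x)\ge x$ for all $x\le v_j^+$ in $\mathcal V$.*

(B) *We have $w=1$ and $\mathcal V=[0,+\infty]$. All constraints are two-variable constraints, with $\gamma$ finite and concave on $[0,+\infty)$ and $\gamma(0)>0$.*

(C) *Every function satisfies $\gamma(x_1,\dots,x_\nu)\ge\max\{x_1,\dots,x_\nu\}$.*

*In cases* (A) *and* (C), *an elementary step requires at most $2w$ passes over the constraints of its stage.*

**Proof.** See Section 7.1.

The vehicle model of [1] belongs to both (A) and (C). Case (B) is the class of [2].

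## 4. The linear-time algorithm

The algorithm keeps a single vector $u$ of upper bounds and lowers it by elementary steps. A procedure of level $0$ is a plain sweep. Each higher level makes a forward and a backward iteration, with the level below as its basic operation.

**Algorithm 1: Solution of Problem 1**

```
u ← v⁺
Solve(w(w+1)/2, [1, m+1))
v* ← u
Feasible ← (v* ≥ v⁻)

procedure Solve(h, I)
    if h = 0 then
        for each k in I do u ← M_k(u)
    else
        Solve(h−1, I)
        Forward(h−1, I)
        Backward(h−1, I)
        Solve(h−1, I)

procedure Forward(h, [p, q))
    c ← p;  a ← p
    while a < q do
        b ← min{q, 2a − c + 1}
        Solve(h, [c, b))                        (first call)
        Solve(h, [a, b))                        (second call)
        if M_k(u) = u for all k in [a, b)       (test)
            then a ← b
            else c ← a
```

Procedure Backward is Forward with the order of the stages reversed.

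In Forward, $a$ is the position reached and $c$ is the earliest stage that is still revisited. While the test succeeds, the window $[c,b)$ roughly doubles. When the test fails, the stages before $a$ are dropped and the doubling restarts. Proposition 4 explains why it is safe to drop them.

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 is $v^*=M(v^+)$. Consequently:*

(i) *Problem 1 is feasible if and only if $v^*\ge v^-$.*

(ii) *If it is feasible, $v^*$ is an optimal solution.*

(iii) *If it is feasible, $v^*$ is the component-wise maximum of its feasible set.*

**Proof.** See Section 7.2.

**Theorem 2.** *Algorithm 1 makes at most $2\cdot18^{w(w+1)/2}\,m$ elementary steps, tests included, with proportional overhead. For fixed $w$ this is $O(n)$, which is the optimal order. In cases* (A) *and* (C), *with boundedly many constraints per stage and unit-cost function evaluations, the running time is $O(n)$.*

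**Proof.** We show by induction that Solve$(h,I)$ terminates within $K_h|I|$ steps, where $K_0=1$ and $K_{h+1}=18K_h+8$.

Divide the iterations of Forward$(h,I)$ into *phases* during which $c$ is constant. The first iteration of a phase has $a=c$ and $b=a+1$. Its test succeeds, because $M_a$ has just been applied and is idempotent. Hence each phase advances $a$ by some $L\ge1$, and these advances sum to $|I|$.

The two windows of an iteration have total length

$$(b-c)+(b-a)\le 3(a-c)+2.$$

Every iteration of a phase except the last succeeds and has $b-a=a-c+1$. Together these iterations contribute at most $3L$. The last one contributes at most $3L+2\le5L$. The recursive calls of Forward therefore have total length at most $8|I|$. Since $b-a\le b-c$, the tests use at most $4|I|$ steps.

The same holds for Backward. Adding the two remaining calls gives $K_{h+1}=18K_h+8$, so $K_h+1\le2\cdot18^h$. The bound on the running time follows from Proposition 1.

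Finally, a stage that is never examined could hide a constraint that changes the answer. So $m\ge n/w-1$ stages must be examined in the worst case. ∎

The passes of [1] follow an order that does not depend on the data. From width three on, this is incompatible with linear complexity.

**Theorem 3.** *Fix $w$, and let every block have $w$ elements. Suppose that applying a fixed sequence $M_{k_1},\dots,M_{k_L}$ to $v^+$ gives $M(v^+)$ for every instance of case* (A) *on these blocks. Then*

$$L=\Omega\big(n(\log n)^{\lfloor (w-1)/2\rfloor}\big).$$

**Proof.** See Section 7.3.

For $w>1$, concave constraints may form long decreasing cycles, and Assumption 1 may fail. Algorithm 1 can still be used as a subroutine.

**Theorem 4.** *Fix $w$ and let $\mathcal V=[0,+\infty]$. Suppose that each stage consists of boundedly many two-variable constraints, with functions finite and concave on $[0,+\infty)$. Suppose also that a number $\delta\in(0,1]$ is given such that $\delta v^+$ satisfies all constraints* (1). *For $0<\varepsilon\le1/2$, one can compute a vector $y$ satisfying all constraints* (1) *and*

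$$(1-\varepsilon)M(v^+)\le y\le M(v^+)$$

*with $O\big(n\log n\,\log(n/(\varepsilon\delta))\big)$ operations and function evaluations.*

**Proof.** See Section 7.4.

If $v^-=0$, as in motion from rest to rest, this $y$ is feasible. Its travel time is at most $(1-\varepsilon)^{-1/2}$ times the minimum.

## 5. Examples

**Example 1** (*Sustained limits on a hilly road*). Let $\phi_i$ be an increasing bijection of $\mathbb R$ that gives the squared speed at sample $i+1$ of a vehicle coasting from sample $i$. Compositions of these maps and their inverses give a coasting map $\Phi_{ij}$ from any sample $i$ to any sample $j$. Consider the constraints

$$v_j\le\Phi_{ij}(v_i)+\alpha_{ij}(v_i),\qquad 0<|i-j|\le w,$$

where $\alpha_{ij}\ge0$ and the right-hand side is nondecreasing. For $j>i$ they limit the gain due to traction. For $j<i$ they limit the excess speed that braking can remove. The model of [1] has $w=1$, identity maps $\phi_i$ and constant $\alpha_{ij}$.

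Superiority fails when a climb forces the vehicle to slow down, and gear changes can destroy concavity. However, the coasting maps compose to the identity around every cycle. Case (A) therefore applies, and for fixed $w$ the exact optimum is found in linear time.

**Example 2** (*Monotonicity alone is insufficient*). Take $n=2$, $v^-=(0,0)$, $v^+=(1,1)$ and the constraints $v_2\le v_1/2$, $v_1\le v_2/2$. Algorithm 2 of [1] returns $(1/2,1/2)$, but the only feasible point is $(0,0)$. The proof of Proposition 2(b) of [1] discards a term $\gamma_i(b_{i-1})$, which monotonicity does not justify. The theorem of [1] is valid in case (A), as the path formula in Section 7.1 shows.

**Example 3** (*Some assumption is necessary*). Take $w=1$, $n=4$, bounds $0\le v_i\le2N$, and three stages

$$\begin{aligned}
&v_1\le v_2, && v_2\le2\lfloor v_1/2\rfloor;\\
&v_2\le\psi^{-1}(v_3), && v_3\le\psi(v_2);\\
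&v_3\le v_4, && v_4\le2\lfloor (v_3-1)/2\rfloor+1,
\end{aligned}$$

where $\psi$ is an increasing bijection of $\mathbb R$. They require $v_2$ to be even, $v_3$ to be odd, and $v_3=\psi(v_2)$. If $\psi$ is the identity, the problem is infeasible, and $M_2$ replaces $u_2$ and $u_3$ by $u_2\wedge u_3$.

Suppose a deterministic algorithm accesses stage 2 only through fewer than $N$ evaluations of $M_2$. Then one of the intervals $(2i-\frac12,2i+\frac32)$, $0\le i<N$, contains none of the queried values $u_2\wedge u_3$. Change $\psi$ inside that interval so that $\psi(2i)=2i+1$. All answers stay the same, but the problem becomes feasible. Thus, for unrestricted monotone constraints, no function of $n$ alone bounds the number of elementary steps that such an algorithm needs.

## 6. Conclusions

Under local progress, exact velocity planning takes a linear number of elementary steps at every fixed width. From width three on, this requires choosing the steps adaptively.

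The constant in Theorem 2 grows quickly with $w$, and we make no claim about practical running times. We do not know whether it can be made polynomial in $w$. Two-sided jerk bounds are not of the form (1) and are not covered.

## 7. Proofs

We repeatedly use the following consequence of the definition of $M_I$. If $z\le u$ and $z$ satisfies the constraints of $I$, then

$$z\le M_J(u)\le u\quad\text{for every window }J\subseteq I.\tag{2}$$

### 7.1. Proof of Proposition 1

Fix $I$ and $u\le v^+$ with $z=M_I(u)\ne u$. Only constraints of $I$ are considered. Call a constraint on $v_j$ *decisive* if its right-hand side, evaluated at $u$, is at most $z_j$, and $z_j<u_j$. If stage $k$ has a decisive constraint, then $M_k(u)_j=z_j$ by monotonicity and (2).

*Case* (A). Let $y_j$ be the minimum of $\Gamma(u_i)$ over all simple paths ending at $j$, where $i$ is the first index of the path and $\Gamma$ is its map. The path without arcs is included.

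Starting from $x=u$, pass repeatedly over the constraints. Whenever $\gamma(x_i)<x_j$, set $x_j\leftarrow\gamma(x_i)$ and make this arc the *parent arc* of $j$. Throughout, $z\le x\le u$, and every current parent arc satisfies $x_j\ge\gamma(x_i)$.

As in the usual analysis of Bellman–Ford, the parent arcs never form a cycle. Indeed, suppose an update of $j$ closes a cycle with map $\Gamma$. The inequalities along the cycle just before the update give $\Gamma(x_j)\le\gamma(x_i)<x_j\le v_j^+$, contrary to (A).

Following parent arcs back to an index that was never updated shows that $x\ge y$ at all times. After $n-1$ passes we also have $x\le y$. Further passes then change nothing, so $x$ satisfies the constraints and $x=y=z$.

Since $z\ne u$, there is a parent arc $i\to j$ whose tail $i$ was never updated. It satisfies $\gamma(u_i)\le z_j<u_j$, so it is decisive.

*Case* (B). We may assume that no constraint is decisive. If $z_j<u_j$, some constraint holds with equality, $z_j=\gamma(z_i)$, since otherwise $z_j$ could be raised. As this constraint is not decisive, $z_i<u_i$. Repeating the argument yields a simple cycle of such equalities. Because $w=1$, the cycle consists of two arcs of one stage $k$.

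Let $j$ be one of its indices and $\Gamma$ its map. Then $\Gamma$ is concave, $\Gamma(0)>0$ and $\Gamma(z_j)=z_j$. Hence $\Gamma(x)<x$ for $x>z_j$, which forces $M_k(u)_j\le z_j$. By (2), equality holds.

*Case* (C). Among the constraints violated by $u$, choose one whose right-hand side $\theta$ is smallest, and let it bound $v_j$. Put $x_i=u_i\wedge\theta$ for all $i$, and consider any constraint, say on $v_l$.

If all its arguments are at most $\theta$ in $u$, its right-hand side is the same at $x$ as at $u$. By the choice of $\theta$, this value is at least $u_l\wedge\theta$. Otherwise one argument equals $\theta$ in $x$, and the right-hand side at $x$ is at least $\theta$ by superiority. So $x$ satisfies all constraints. Therefore $z_j\ge x_j=\theta$. Also $z_j\le\theta<u_j$, so the chosen constraint is decisive.

Finally, apply the arguments for (A) and (C) to a window with one stage. Until $M_k(u)$ is reached, each pass over its constraints brings a new variable to its final value. Hence $2w$ passes suffice. ∎

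### 7.2. Proof of Theorem 1

Consider a call of one of the procedures on a window $I$, starting from some $u\le v^+$. A *reference* for the call is a vector $z\le u$ that satisfies the constraints of $I$. By (2), $u$ never increases during the call and stays at or above $z$. An index $j$ is *settled* when $u_j=z_j$, and it then remains settled.

**Definition 1.** A *chain*, for a given call and reference, is a sequence $(e_1,j_1),\dots,(e_s,j_s)$ of stages $e_t\in I$ and distinct indices $j_t$ such that:

1. for $t<s$, index $j_t$ belongs to both stages $e_t$ and $e_{t+1}$;
2. at every moment of the call at which $j_1,\dots,j_{t-1}$ are all settled, $M_{e_t}(u)_{j_t}=z_{j_t}$.

By the first property, $|e_{t+1}-e_t|\le1$. Step $t$ *crosses* $B_x$ if $\{e_t,e_{t+1}\}=\{x-1,x\}$, in which case $j_t\in B_x$. The *thickness* of a chain is the largest number of steps that cross a single block. A chain is *settled* when all its indices are.

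A segment of a chain is itself a chain for a nested call, provided its stages lie in the window of that call and all earlier indices are settled when that call starts.

**Definition 2.** A *$d$-cover*, for a given call and reference, is a set of indices that contains every initially unsettled index and has at most $d$ elements in each inner block of the window.

A $d$-cover is also a $d$-cover for every nested call with the same reference. The induction uses two statements.

- $\mathcal E(h,d)$: if $u\le v^+$ differs from $M_I(u)$ in at most $d$ components of each inner block of $I$, then Solve$(h,I)$ transforms $u$ into $M_I(u)$.
- $\mathcal C(h,d,r)$: for every call Solve$(h,I)$ and every reference, each chain of thickness at most $r$ whose indices lie in a $d$-cover is settled when the call ends.

Note that $\mathcal E(h,d)$ implies $\mathcal E(h+1,d)$. Indeed, Solve$(h+1,I)$ begins with Solve$(h,I)$, and no step changes a vector that satisfies the constraints of $I$.

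**Proposition 2.** *$\mathcal C(h,d,0)$ holds for all $h$ and $d$.*

**Proof.** A chain of thickness zero uses a single stage $k$. The call applies $M_k$ at least once, and immediately afterwards $M_k(u)=u$. At that moment, the second property of a chain rules out a first unsettled index. ∎

**Proposition 3.** *Under Assumption 1, $\mathcal C(h,d,d)$ implies $\mathcal E(h,d)$.*

**Proof.** Let the call start from a vector $\bar u$ as in $\mathcal E(h,d)$. Take $z=M_I(\bar u)$ as reference. Then $O=\{j:\bar u_j\ne z_j\}$ is a $d$-cover.

We first order $O$. Start with $x=\bar u$. While $x\ne z$, we have $M_I(x)=z$, because $z\le x\le\bar u$. Assumption 1 gives an index $j$ and a stage $k(j)$ with $M_{k(j)}(x)_j=z_j<x_j$. Put $j$ next in the order, record $x^{(j)}=x$, and replace the single component $x_j$ by $z_j$. Note that $j$ belongs to stage $k(j)$.

Let $D(j)$ be the set of indices that precede $j$ in this order and belong to stage $k(j)$. Suppose all of $D(j)$ is settled at some moment of the call. Then $u\le x^{(j)}$ on the indices of stage $k(j)$. Monotonicity of $M_{k(j)}$ and (2) give

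$$M_{k(j)}(u)_j=z_j.\tag{3}$$

If $D(j)\neq\emptyset$, let $\pi(j)$ be an element of $D(j)$ that is settled last during this call. An index that is never settled counts as settled at time $+\infty$. Thus (3) holds whenever $\pi(j)$ is settled, and it always holds if $D(j)=\emptyset$.

Given $j\in O$, follow $\pi$ from $j$ until an index with empty $D$ is reached. List the visited indices in reverse order as $j_1,\dots,j_s=j$, and set $e_t=k(j_t)$. This is a chain in $O$. Distinct crossings of an inner block use distinct elements of $O$ in that block, so its thickness is at most $d$. By $\mathcal C(h,d,d)$, index $j$ is settled when the call ends. ∎

The next proposition is the central step.

**Proposition 4.** *Let $d,r\ge1$, and assume $\mathcal E(h,d-1)$ and $\mathcal C(h,d,r-1)$. Consider a call* Forward$(h,I)$, *a reference $z$, and a chain of thickness at most $r$ whose indices lie in a $d$-cover $O$. If $e_1\le e_t\le e_s$ for all $t$, the chain is settled when the call ends.*

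**Proof.** At any moment, let $\sigma$ be the least $t$ such that $j_t$ is unsettled. Let $\tau(x)$ be the least $t$ such that $e_t\ge x$. Either number is $s+1$ if there is no such $t$. Both $\sigma$, as a function of time, and $\tau$, as a function of $x$, are nondecreasing.

We prove that the loop preserves the invariant

$$\sigma\ge\tau(a),\qquad e_t\ge c\ \text{ for all }t\ge\sigma.\tag{4}$$

It holds initially, when $a=c=p$. At termination $a=q$, so it gives $\sigma=s+1$, as required.

Consider one iteration and the two conditions

$$\sigma\ge\tau(b),\tag{5}$$

$$e_t\ge a\ \text{ for all }t\ge\sigma,\tag{6}$$

where $a$ and $b$ keep the values used in the calls of this iteration. Once either condition holds, it continues to hold. To preserve (4), we need (5) if the test succeeds and (6) if it fails.

*Step 1: after the first call, (5) or (6) holds.* Let $\sigma_0$ be the value of $\sigma$ before the call. We may assume $\sigma_0<\tau(b)$. By (4), the segment with positions $\sigma_0,\dots,\tau(b)-1$ has all its stages in $[c,b)$.

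Let $\rho\le\tau(b)-1$ be the largest position such that the segment $\sigma_0,\dots,\rho$ has thickness at most $r-1$. By $\mathcal C(h,d,r-1)$, the first call settles this segment. If $\rho=\tau(b)-1$, we obtain (5).

Otherwise, the segment $\sigma_0,\dots,\rho+1$ crosses some block $B_x$ exactly $r$ times. These are all the crossings of $B_x$ in the whole chain. Since $e_1$ and $e_s$ are the extreme stages, $e_1<x\le e_s$.

No crossing precedes position $\sigma_0$, so $\tau(x)>\sigma_0\ge\tau(a)$, and hence $x>a$. No crossing follows position $\rho+1$, so $e_t\ge x$ for all $t>\rho$. As $\sigma>\rho$ after the call, (6) holds.

*Step 2: if the test succeeds, (5) holds.* Suppose not. Then (6) holds by Step 1, and $\sigma<\tau(b)$. Thus $a\le e_\sigma<b$. The test and the second property of a chain give

$$u_{j_\sigma}=M_{e_\sigma}(u)_{j_\sigma}=z_{j_\sigma},$$

contrary to the definition of $\sigma$.

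*Step 3: if the test fails, (6) holds.* Suppose not. Then (6) was also false just after the first call, so (5) was true at that moment. The failure of (6) implies $e_1<a$ and $\sigma\le s$, and therefore $\tau(b)\le s$.

Between positions $1$ and $\tau(b)$, the chain crosses every inner block of $[a,b)$. Each of these blocks thus contains an index $j_t\in O$ with $t<\tau(b)$, which is settled by (5). So, before the second call, every inner block of $[a,b)$ has at most $d-1$ unsettled indices.

By (2), $M_{[a,b)}(u)$ agrees with $u$ at all settled indices. Hence $\mathcal E(h,d-1)$ applies to the second call. Its result satisfies all constraints of $[a,b)$, so the test succeeds. This is a contradiction. ∎

By symmetry, the same conclusion holds for Backward when $e_1\ge e_t\ge e_s$ for all $t$.

**Proposition 5.** *For $d,r\ge1$, the statements $\mathcal E(h,d-1)$ and $\mathcal C(h,d,r-1)$ imply $\mathcal C(h+1,d,r)$.*

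**Proof.** Consider a chain as in $\mathcal C(h+1,d,r)$. By Proposition 2, we may assume it uses at least two stages. Choose $t_1<t_2$ such that $e_{t_1}$ and $e_{t_2}$ are its smallest and largest stages, in either order.

The segment $t_1,\dots,t_2$ crosses every block that the chain crosses. Therefore the segments before $t_1$ and after $t_2$, which may be empty, have thickness at most $r-1$.

The opening call Solve$(h,I)$ settles the first segment. By Proposition 4, either Forward$(h,I)$ or Backward$(h,I)$ then settles the middle segment. The closing call Solve$(h,I)$ settles the last one. ∎

**Proof of Theorem 1.** Propositions 2 and 3 give $\mathcal E(0,0)$. Suppose that $\mathcal E(h,d-1)$ holds, so that it also holds at all higher levels. Starting from $\mathcal C(h,d,0)$, apply Proposition 5 with $r=1,\dots,d$ to obtain $\mathcal C(h+d,d,d)$. Proposition 3 then gives $\mathcal E(h+d,d)$.

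By induction, $\mathcal E(w(w+1)/2,w)$ holds. Every block has at most $w$ indices, so $v^*=M(v^+)$.

Every feasible vector $v$ satisfies $v^-\le v\le v^*$. Conversely, $v^*$ is feasible if $v^*\ge v^-$. This proves (i) and (iii). Statement (ii) follows because $f$ is nonincreasing. ∎

### 7.3. Proof of Theorem 3

A *$g$-walk* on an interval of stages goes from its first stage to its last, stays in the interval, moves by $\pm1$, and crosses each block at most $2g+1$ times. Let $U_g(m)$ be the least length of a sequence that contains every $g$-walk on $\{1,\dots,m\}$ as a subsequence. Clearly $U_0(m)=m$.

Suppose $2g+1\le w$, and let $e_1,\dots,e_s$ be such a walk. Choose distinct indices $j_0\in B_1$, $j_s\in B_{m+1}$ and, for $0<t<s$, $j_t$ in the block crossed by step $t$. Put the constraint $v_{j_t}\le v_{j_{t-1}}$ in stage $e_t$. Set $v^+_{j_0}=0$ and all other upper bounds to $1$.

This instance has no cycles, so it belongs to case (A). The value $0$ moves from $j_{t-1}$ to $j_t$ only when $M_{e_t}$ is applied. That step moves it no further, since $e_{t+1}\neq e_t$. Hence the walk is a subsequence of $k_1,\dots,k_L$, and $L\ge U_g(m)$.

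It remains to prove $U_g(m)=\Omega(m(\log m)^g)$. Let $g\ge1$, and let $(k_t)$ be any sequence containing all $g$-walks on $\{1,\dots,m\}$. Let $T(x)$ be the length of its shortest prefix that contains all $g$-walks on $\{1,\dots,x\}$. Since a walk ending at $x<m$ can be extended to $x+1$, the function $T$ is finite and strictly increasing. Define $X(t)=x$ for $T(x)\le t<T(x+1)$.

Take positive integers $a,\ell$ with $a+4\ell\le m$, and let $Q$ be a reversed $(g-1)$-walk on $[a,a+4\ell)$. Choose a $g$-walk on $\{1,\dots,a\}$ that is not contained in the first $T(a)-1$ terms. Continue it straight up to $a+4\ell-1$, back along $Q$, and straight up to $a+4\ell$. The result is a $g$-walk. Hence $Q$ occurs as a subsequence within the times $[T(a),T(a+4\ell))$.

It follows that at least one of the following holds:

- the times $[T(a),T(a+2\ell))$ contain all reversed $(g-1)$-walks on $[a+3\ell,a+4\ell)$;
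- the times $[T(a+2\ell),T(a+4\ell))$ contain all reversed $(g-1)$-walks on $[a,a+\ell)$.

Indeed, if both failed, two missing walks joined by a straight descent would give a missing $Q$. In either case, at least $U_{g-1}(\ell)$ times $t\in[T(a),T(a+4\ell))$ satisfy

$$\ell<|k_t-X(t)|<4\ell.\tag{7}$$

For fixed $\ell$, the choices $a=1,1+4\ell,1+8\ell,\dots$ give disjoint time intervals. For different powers $\ell=4^i$, the conditions (7) are mutually exclusive. Therefore

$$U_g(m)\ \ge\sum_{i\ge0:\ 4^{i+1}\le m-1}\Big\lfloor\frac{m-1}{4^{i+1}}\Big\rfloor U_{g-1}(4^i).$$

By induction on $g$, the term with index $i\geq1$ is $\Omega(m\,i^{g-1})$. The sum is thus $\Omega(m(\log m)^g)$. Take $g=\lfloor(w-1)/2\rfloor$ and recall that $n=w(m+1)$. ∎

### 7.4. Proof of Theorem 4

Concavity and $\gamma(0)\ge0$ give $\gamma(tx)\ge t\gamma(x)$ for $t\in[0,1]$. So multiplying a solution of the constraints by $t\in[0,1]$ gives another solution.

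For a set $V$ of indices, a *solution on $V$* is a vector indexed by $V$, bounded above by $v^+$, that satisfies the constraints with both indices in $V$. Let $z^V$ be the greatest one. Then $z^V\ge\delta v^+$ on $V$. For $\kappa\in[0,1]$, a *$\kappa$-solution* is a solution $y$ with $y\ge\kappa z^V$. Put $D=w\lceil\log_2(m+2)\rceil$.

*Inserting one index.* Let $s\in V$, and let $y$ be a $\kappa$-solution on $V'=V\setminus\{s\}$, with $\kappa\ge\varepsilon/D$. Call $\xi\in[0,v_s^+]$ *admissible* if some solution $x$ on $V$ has $x_s=\xi$ and $x\le y$ on $V'$. By scaling, the admissible values form an interval containing $0$. This interval contains $\kappa z^V_s$, since $\kappa z^V\le\kappa z^{V'}\le y$ on $V'$.

To test $\xi$, compute the greatest solution $y(\xi)\le y$ on $V'$ that also satisfies $y(\xi)_j\le\gamma(\xi)$ for every arc from $s$ to $j\in V'$. The value $\xi$ is admissible exactly when $(y(\xi),\xi)$ satisfies the constraints on $v_s$.

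Algorithm 1 computes $y(\xi)$, because this subproblem belongs to case (A). Indeed, its upper bounds are at most $y$, and the map of each cycle in $V'$ through $j$ satisfies

$$\Gamma(ty_j)\ge t\,\Gamma(y_j)\ge ty_j,\qquad t\in[0,1].$$

Variables outside $V'$ are left without constraints. If $V$ lies in $\ell$ consecutive blocks, one test therefore costs $O(\ell)$.

Set $\kappa'=\kappa-\varepsilon/D$. Bisection with $O(\log(D/(\varepsilon\delta)))$ tests finds an admissible value

$$\xi\ge\kappa z_s^V-\varepsilon\delta v_s^+/D\ge\kappa' z_s^V.$$

The restriction of $\kappa'z^V$ to $V'$ satisfies all the conditions that define $y(\xi)$. Hence $(y(\xi),\xi)$ is a $\kappa'$-solution on $V$.

*Recursion.* Given a range of blocks, remove its middle block and treat the two sides recursively. The empty range has a $1$-solution. No constraint joins the two sides, so their solutions combine, with the smaller of their two values of $\kappa$. Then insert the indices of the middle block one at a time.

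There are at most $\lceil\log_2(m+2)\rceil$ levels. Each lowers $\kappa$ by at most $w\varepsilon/D$ and costs $O(n\log(D/(\varepsilon\delta)))$ in total. The result is a $(1-\varepsilon)$-solution on all indices, computed within the stated bound. ∎
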